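# A Sharp Error Threshold for the Inexact BFGS Method with Constant Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint gradients are often computed to a tolerance proportional to their own norm. A small fixed relative tolerance suffices for gradient descent, and the same rule is used in practice for BFGS with Powell damping and a constant step size $t\in(0,1)$. We determine how much error this second method can bear. Consider any problem in two or more variables on which the exact method converges, without terminating, to a nondegenerate minimizer. Relative errors below $c\,k^{-1/4}$ at iteration $k$ preserve linear convergence, and the exponent $1/4$ cannot be lowered. In particular, every fixed tolerance $\beta>0$ admits errors that make the iterates converge to a nonstationary point, and the best accuracy that can be guaranteed is $\exp(-\Theta(\beta^{-4}))$. A parameter-free change in the treatment of negative curvature restores linear convergence under a fixed tolerance.

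## 1 Introduction

In differential equation-constrained optimization, a gradient is obtained from iterative solves of the state and adjoint equations. Its accuracy can be chosen, and higher accuracy costs more. A natural choice is to ask that the computed gradient $g_k$ of the objective $F$ at the iterate $z_k$ satisfy

$$\|g_k-\nabla F(z_k)\|\le\beta_k\|g_k\|. \tag{1}$$

For gradient and trust-region methods, a sufficiently small constant $\beta_k\equiv\beta$ has long been known to preserve convergence [1, 2]. A recent account is given in [3].

Macedo and Bueno [4] proved such a result for general descent directions and showed how to enforce (1) for discrete adjoints. They later enlarged the admissible range of $\beta$ [5]. The fastest method in the experiments of [4] is an inexact BFGS method (IBFGS) with Powell-type damping and a constant step size smaller than one. Their theory reaches quasi-Newton directions through the hypothesis that the matrices have uniformly bounded spectra. However, IBFGS builds its matrices from the inexact gradients, so the errors can influence this hypothesis. We therefore ask whether a small fixed relative tolerance is enough for IBFGS and, if not, how fast the tolerance must decrease.

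Earlier work on quasi-Newton methods with errors follows two main lines. The first studies bounded deterioration and local convergence from an accurate initial matrix [6, 7], or refines the approximation at every iteration [8]. The second modifies the update to cope with bounded absolute noise. This is done by lengthening the differencing interval [9, 10] or by relaxing the secant equation [11, 12], and it yields convergence to a neighborhood of the solution. With exact gradients, the classical examples in which BFGS fails use specially constructed nonconvex functions [13, 14].

We show that the threshold for IBFGS is $\beta_k\asymp k^{-1/4}$. Tolerances below a small multiple of $k^{-1/4}$ give linear convergence, although they need not be square summable (Theorem 3.1). Tolerances that decay with any smaller exponent allow convergence to a nonstationary point (Theorem 5.1). The failure needs no special objective. It occurs on every problem in two or more variables covered by the positive result, including $F(z)=\frac12\|z\|^2$ started with the exact Hessian. It is also very slow to develop: a fixed tolerance $\beta$ is safe for a number of iterations of order $\beta^{-4}$ (Corollary 5.2). Finally, a safeguard with no parameters and no extra gradient evaluations removes the failure (Theorem 3.2).

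The closest works are [4, 5], [9] and [15]. In contrast with [4, 5], we impose no condition on the directions or matrices generated. In contrast with [9], we study relative errors without lengthening, and we obtain matching upper and lower bounds. Our convergence proof uses the potential function of Byrd and Nocedal [15], which we allow to grow without bound. One phase of our counterexample uses the planar eigenvalue recursion of Powell [16], adapted to $t<1$. Slow drift followed by sudden failure is also familiar from adaptive control [17], although we use no result from that field.

Section 2 specifies the method and our assumption. Section 3 develops the convergence theory. Section 4 constructs a failing trajectory for a planar quadratic, and Section 5 transfers it to general problems. Section 6 discusses limitations and open questions.

## 2 IBFGS Framework and Formulation

Norms are Euclidean. We fix a step size $t$ and write $r=1-t$. A *state* is a triple $(z_k,g_k,B_k)$ with $B_k$ symmetric positive definite, and $H_k=B_k^{-1}$. One iteration sets

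$$p_k=-tH_kg_k,\qquad z_{k+1}=z_k+p_k,\qquad y_k=g_{k+1}-g_k,\qquad a_k=\frac{y_k^\top p_k}{p_k^\top B_kp_k}. \tag{2}$$

Powell's damping rule [18] replaces $y_k$ by

$$\tilde y_k=\theta_ky_k+(1-\theta_k)B_kp_k,\qquad 
\theta_k=\begin{cases}1,& a_k\ge 1/5,\\[2pt] \dfrac{4}{5(1-a_k)},& a_k<1/5,\end{cases} \tag{3}$$

and the matrix is updated by

$$B_{k+1}=B_k-\frac{g_kg_k^\top}{g_k^\top H_kg_k}+\frac{\tilde y_k\tilde y_k^\top}{\tilde y_k^\top p_k}. \tag{4}$$

Equivalently,

$$H_{k+1}=W_k^\top H_kW_k+\frac{p_kp_k^\top}{\tilde y_k^\top p_k},\qquad W_k=I-\frac{\tilde y_kp_k^\top}{\tilde y_k^\top p_k}. \tag{5}$$

The update preserves positive definiteness and satisfies the standard identities

$$B_{k+1}p_k=\tilde y_k,\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{\tilde y_k^\top p_k}{p_k^\top B_kp_k}=\max\{a_k,1/5\}. \tag{6}$$

This is the recursion of [4, Section 6], with the damping taken in its standard form. Further fallbacks are mentioned there without being specified, and we do not model them.

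A *trajectory* is a sequence of states obeying (2)–(4), where the vectors $g_k$ are arbitrary. A *run* with tolerances $(\beta_k)$ is a trajectory that starts from given data $(z_0,B_0)$ and satisfies (1). The *exact run* has $\beta_k\equiv0$. A run stops if $g_k=0$, in which case $z_k$ is stationary, and our estimates then refer to the indices that exist. When discussing a single step, we drop the index $k$ and write $+$ for $k+1$.

**Assumption 2.1.**

(a) The function $F:\mathbb R^m\to\mathbb R$ is continuously differentiable. It has a Lipschitz continuous Hessian near a stationary point $z^*$, and $A=\nabla^2F(z^*)$ is positive definite, with condition number $\kappa$.

(b) We have $t\in(0,1)$, and the exact run is infinite and converges to $z^*$.

For a strongly convex quadratic, Lemma 3.3 below with $\epsilon=0$ shows that the exact run converges from every $(z_0,B_0)$. In that case the condition on the exact run excludes only finite termination.

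## 3 Convergence Theory

We first record an invariance property and some facts about the potential function. We then prove a one-step estimate from which both convergence theorems follow.

### 3.1 Mathematical Preliminaries

The following form of the affine invariance of BFGS allows a change of dimension.

**Lemma 3.1.** *Let $(\hat z_k,\hat g_k,\hat B_k)$ be a trajectory in $\mathbb R^l$, and let $x\in\mathbb R^m$. Suppose that $P,Q\in\mathbb R^{m\times l}$ and $B_0\succ0$ satisfy $P^\top Q=cI$ with $c>0$, and $B_0P=Q\hat B_0$. Then $z_k=x+P\hat z_k$ and $g_k=Q\hat g_k$ define a trajectory with $B_kP=Q\hat B_k$ and $a_k=\hat a_k$.*

*Proof.* If $BP=Q\hat B$, then $HQ=P\hat H$, so $p=P\hat p$, $Bp=Q\hat B\hat p$ and $y=Q\hat y$. Hence $a=\hat a$, and $\tilde y$ is the image under $Q$ of its counterpart. Multiplying (4) on the right by $P$ gives $B_+P=Q\hat B_+$. ∎

The choice $P=A^{-1/2}$, $Q=A^{1/2}$, $x=z^*$ changes relative errors by a factor of at most $\sqrt\kappa$ in either direction. In all proofs we therefore take $z^*=0$ and $A=I$. There are then $M\ge0$ and $R>0$ such that

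$$\|\nabla F(z)-z\|\le M\|z\|^2\quad\text{and}\quad\|\nabla^2F(z)-I\|\le\tfrac12\qquad\text{for }\|z\|\le R. \tag{7}$$

We call a state *$\epsilon$-accurate* if $\|g-z\|\le\epsilon\|z\|$. If (1) holds with $\beta_k\le\frac12$ and $\|z_k\|\le R$, then $\|g_k\|\le3\|z_k\|$, and hence

$$\|g_k-z_k\|\le(3\beta_k+M\|z_k\|)\,\|z_k\|. \tag{8}$$

Following [15], let $\psi(B)=\operatorname{tr}B-\log\det B-m\ge0$. For $w^\top p>0$, let

$$\phi_p(w)=\frac{\|w\|^2}{w^\top p}-\log\frac{w^\top p}{\|p\|^2}-1.$$

This function is nonnegative, convex in $w$, and unchanged when $p$ and $w$ are scaled together. Along a trajectory we write

$$\psi_k=\psi(B_k),\qquad \phi_k=\phi_{p_k}(B_kp_k),\qquad \chi_k=\frac{\|g_k-H_kg_k\|}{\|g_k\|}.$$

**Lemma 3.2.** *Along every trajectory,*

(a) $\psi_{k+1}-\psi_k=\phi_{p_k}(\tilde y_k)-\phi_k$;

(b) $\|B_k\|\le2\psi_k+2$ *and* $\|H_k\|\le e^{1+\psi_k}$;

(c) $\log(1+\chi_k)\le\phi_k+2\sqrt{\phi_k}$.

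*Proof.* Part (a) follows from the trace of (4) and from (6). Part (b) holds because every eigenvalue $\lambda$ of $B_k$ satisfies $\lambda-1-\log\lambda\le\psi_k$, and $\log\lambda\le\lambda/2$.

For (c), scale so that $\|p\|=1$. Put $b=Bp$, $\ell=\|b\|$ and $c=b^\top p/\ell\in(0,1]$. Then $\phi_k\ge f_1+f_2$, where $f_1=\ell-1-\log\ell$ and $f_2=1-c$. Moreover,

$$\chi_k=\|p-b\|/\ell\le|1/\ell-1|+\|p-b/\ell\|=|1/\ell-1|+\sqrt{2f_2}.$$

If $\ell\ge1$, then $1-1/\ell\le\log\ell\le\sqrt{2f_1}$. If $\ell<1$, then $-\log\ell=f_1+1-\ell\le f_1+\sqrt{2f_1}$. In both cases $\log(1+|1/\ell-1|)\le f_1+\sqrt{2f_1}$. The claim follows from $\sqrt{2f_1}+\sqrt{2f_2}\le2\sqrt{f_1+f_2}$. ∎

### 3.2 Convergence Analysis

Our analysis tracks the iterate and the matrix together, through

$$V_k=\|z_k\|\,e^{108\psi_k}.$$

The next lemma shows that $V_k$ contracts unless the measured curvature is markedly negative, and that this exception requires a very large $\psi_k$.

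**Lemma 3.3.** *Let $t\in(0,1]$, and let states $k$ and $k+1$ be $\epsilon$-accurate, where $\epsilon\le\epsilon_*:=t^{3/2}/2880$.*

(a) *If $a_k\ge-1/15$, then*

$$\psi_{k+1}\le\psi_k-\tfrac13\phi_k+12800\,\epsilon^2/t^2\qquad\text{and}\qquad V_{k+1}\le e^{-t/2}V_k. \tag{9}$$

(b) *If $a_k<-1/15$, then $\epsilon^2\psi_k\ge t^2/128$.*

*Proof.* Scale so that $\|p\|=1$. Put $b=Bp=-tg$, $b_1=b^\top p$, $\Lambda=\|b\|^2/b_1$ and $\eta=4\epsilon/t\le1/40$. Since $\|z\|\le\frac32\|b\|/t$,

$$\|y-p\|\le\epsilon(2\|z\|+1)\le\eta\max\{1,\|b\|\}. \tag{10}$$

(a) Suppose first that $\|b\|\le20$. Then $y^\top p\ge\frac12$, so $\theta\ge\frac45$. From $-\log x\le1/x-1$ we get $\phi_p(y)\le\|y-p\|^2/y^\top p\le800\eta^2$. By convexity, $\phi_p(\tilde y)\le800\eta^2+\phi_k/5$.

Suppose next that $\|b\|>20$. Then $\|y\|\le\frac3{40}\|b\|$, and $a\ge-1/15$ gives $\theta\ge\frac34$. Thus $\|\tilde y\|\le0.325\|b\|$, while $\tilde y^\top p\ge b_1/5$. Since $\Lambda>20$ and $\phi_k\le\Lambda+1/b_1\le1.01\Lambda$,

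$$\phi_p(\tilde y)-\phi_k\le-0.47\Lambda+\log5\le-0.38\Lambda\le-\phi_k/3.$$

In both cases, Lemma 3.2(a) gives the first inequality in (9).

For the second inequality, observe that

$$z_{k+1}-rz_k=t(z_k-g_k)+t(g_k-H_kg_k). \tag{11}$$

With $X_k=\epsilon+\phi_k+2\sqrt{\phi_k}$, Lemma 3.2(c) yields

$$\frac{\|z_{k+1}\|}{\|z_k\|}\le r+t\big[(1+\epsilon)(1+\chi_k)-1\big]\le r+t(e^{X_k}-1). \tag{12}$$

Now $X_k\le\frac14+9\phi_k$ and $e^{1/4}\le\frac43$. By Bernoulli's inequality, the right side of (12) is at most

$$\left(1-\tfrac{2t}3\right)\left[1+4(e^{9\phi_k}-1)\right]\le e^{-2t/3+36\phi_k}.$$

Combining this with the first inequality in (9) and with $108\cdot12800\,\epsilon_*^2/t^2=t/6$ proves the claim.

(b) Here $\|y-p\|\ge1+b_1/15$, so (10) gives $\eta\|b\|\ge1+b_1/15\ge2\sqrt{b_1/15}$. Therefore $\|B\|\ge\Lambda\ge4/(15\eta^2)$. By Lemma 3.2(b), $\psi_k\ge2/(15\eta^2)-1\ge1/(8\eta^2)$. ∎

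**Lemma 3.4.** *Under Assumption 2.1, the exact run has the following properties: $V_k\to0$ geometrically, the sequences $\psi_k$, $\|B_k\|$ and $\|H_k\|$ are bounded, $\sum_k\chi_k^2<\infty$, and $\|z_{k+1}\|/\|z_k\|\to r$.*

*Proof.* For large $k$, (7) gives $a_k>0$, and Lemma 3.3(a) applies with $\epsilon=M\max\{\|z_k\|,\|z_{k+1}\|\}$. Hence $V_k$, and with it these values of $\epsilon$, decay geometrically. Summing the first inequality in (9) shows that $\psi_k$ is bounded and that $\sum_k\phi_k<\infty$. The remaining claims follow from Lemma 3.2 and (11). ∎

#### 3.2.1 Convergence under Diminishing Tolerances

By Lemma 3.3, errors of size $\epsilon$ raise the potential by $O(\epsilon^2)$ per step, and they do no harm until it reaches order $\epsilon^{-2}$. This takes at least of order $\epsilon^{-4}$ steps, which accounts for the exponent below.

**Theorem 3.1.** *Under Assumption 2.1, there are $c,C>0$ with the following property. Let $n\le\infty$, and suppose that $\beta_k\le c(k+1)^{-1/4}$ for all $k\le n$. Then every run satisfies*

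$$\|z_k-z^*\|+\|\nabla F(z_k)\|\le Ce^{-tk/2}\qquad\text{for all }k\le n.$$

*Proof.* Let $\Psi$ be strictly larger than the supremum of $\psi_k$ on the exact run. Fix $\bar\epsilon\in(0,\epsilon_*]$ with

$$\Psi\bar\epsilon^{\,2}+25600\,\bar\epsilon^{\,4}/t^2<t^2/128, \tag{13}$$

and put $\epsilon_i=\bar\epsilon\,(i+1)^{-1/4}$. Fix $\bar V>0$ such that $7\bar V\le R$ and $7M\bar Ve^{-ti/2}\le\epsilon_i/2$ for all $i\ge0$.

By Lemma 3.4, the exact run has $V_K<\bar V$ for some $K$. The recursion is continuous while $g_k\ne0$. For a sufficiently small $c\le\bar\epsilon/6$, every run therefore stays close to the exact run up to index $\min\{K,n\}$. If $n\ge K$, it also has $V_K\le\bar V$ and $\psi_K\le\Psi$.

We prove by induction that, for $k=K+i\le n$,

$$V_k\le\bar Ve^{-ti/2}\qquad\text{and}\qquad\psi_k\le\Psi+25600\,\bar\epsilon^{\,2}\sqrt i/t^2. \tag{14}$$

Suppose that (14) holds for some $k<n$. Then (8) gives $\|g_k\|\le2\|z_k\|$, and Lemma 3.2(b) gives

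$$\|z_{k+1}\|\le(1+2e^{1+\psi_k})\|z_k\|\le7V_k. \tag{15}$$

By (8), states $k$ and $k+1$ are $\epsilon_i$-accurate. By (13) and (14), $\epsilon_i^2\psi_k<t^2/128$, so Lemma 3.3(b) forces $a_k\ge-1/15$. Thus (9) holds. Since $(i+1)^{-1/2}\le2(\sqrt{i+1}-\sqrt i)$, we obtain (14) for $k+1$. The theorem follows from (14) and (7). ∎

#### 3.2.2 Convergence under a Fixed Tolerance

The exceptional case in Lemma 3.3 arises only from negative measured curvature. We define the *safeguarded method* by inserting one instruction before (3):

$$\text{if }y_k^\top p_k<0,\text{ replace }y_k\text{ by }0. \tag{16}$$

On such a step the update becomes $H_{k+1}=H_k+4p_kp_k^\top/(p_k^\top B_kp_k)$.

**Theorem 3.2.** *Suppose that Assumption 2.1(a) holds, that $t\in(0,1]$, and that $\beta_k\equiv\beta\le t^{3/2}/(9000\sqrt\kappa)$. For every $B_0\succ0$ and every $z_0$ sufficiently close to $z^*$, each run of the safeguarded method satisfies $\|z_k-z^*\|=O(e^{-tk/2})$ and*

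$$\limsup_{k\to\infty}\|z_k-z^*\|^{1/k}\le1-t+C_0\sqrt\kappa\,\beta/t,$$

*where $C_0$ is an absolute constant. If $F$ is quadratic, then $z_0$ may be arbitrary.*

*Proof.* In the proof of Lemma 3.3, the inequality $y^\top p<0$ is possible only when $\|b\|>20$. That case used only the bounds $\|y\|\le\frac3{40}\|b\|$ and $a\ge-1/15$, and both hold for $y=0$. Hence (9) holds for the safeguarded method with no condition on $a_k$.

After normalization the tolerance is $\beta'=\sqrt\kappa\beta$, and $3\beta'<\epsilon_*$. Suppose that $7V_0\le R$ and $3\beta'+7MV_0\le\epsilon_*$. This is no restriction for a quadratic, where $M=0$ and $R=\infty$. By (8), (15) and induction, (9) holds at every step with $\epsilon=3\beta'+7MV_k$. This proves the first estimate.

These values of $\epsilon$ tend to $3\beta'$. Summing (9) gives $\limsup_k k^{-1}\sum_{j<k}\phi_j=O(\beta'^2/t^2)$. By the Cauchy–Schwarz inequality, the mean $\bar X_k$ of $X_0,\dots,X_{k-1}$ has upper limit $O(\beta'/t)$. Finally, $r+t(e^X-1)\le e^X(r+tX)$, so (12) and the arithmetic–geometric mean inequality give

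$$(\|z_k\|/\|z_0\|)^{1/k}\le e^{\bar X_k}(r+t\bar X_k).$$

The second estimate follows. ∎

## 4 Case Study: A Planar Quadratic

We return to the method without (16). Throughout this section, $t\in(0,1)$ and $F(z)=\frac12\|z\|^2$ on $\mathbb R^2$, and constants may depend on $t$. A *rest state of stiffness $\sigma$* is a state $(\rho e_1,\rho e_1,\operatorname{diag}(1,\sigma))$ with $\rho>0$.

The construction has three phases. Small errors first raise the stiffness. The gradient then turns toward the stiff direction. At that point the steps are as small as the errors, which can be used to stall the method.

### 4.1 Drift of the Hessian Approximation

**Lemma 4.1.** *Start from $(e_1,e_1,\operatorname{diag}(1,\sigma))$ with $\sigma\ge1$, and supply $g_j=r^je_1+u_j$ for $j\le4$, where $u_0=0$. For small $u=(u_j)$, and uniformly in $\sigma$, the four steps have $a_j=1+O(\|u\|)$ and are undamped. Moreover,*

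$$p_j=-tr^je_1-H_0u_j+O(\|u\|^2),\qquad 0\le j\le 4. \tag{17}$$

*Proof.* For $u=0$ we have $H_j=H_0$ and $y_j=p_j=-tr^je_1$. Write $p_j^\top B_jp_j=-tg_j^\top p_j$. The undamped formulas (2) and (5) are then rational in $(u,1/\sigma)$, with denominators equal to $t^2r^{2j}$ at $u=0$. They are thus smooth near $\{0\}\times[0,1]$, which gives $a_j=1+O(\|u\|)$ and $H_j=H_0+O(\|u\|)$. Since $H_{j+1}y_j=p_j$,

$$p_{j+1}-rp_j=-H_{j+1}(g_{j+1}-rg_j)=-H_{j+1}(u_{j+1}-ru_j),$$

and (17) follows by induction. ∎

The next lemma gives a cycle of errors that returns exactly to rest and leaves a larger stiffness.

**Lemma 4.2.** *There are $c,C>0$ such that, for every small $\tau>0$, some undamped four-step trajectory leads from $(e_1,e_1,I)$ to a rest state of stiffness $1+\omega$, where $c\tau^2\le\omega\le C\tau^2$. Along it, $z_j$ and $g_j$ equal $r^je_1+O(\tau)$.*

*Proof.* In Lemma 4.1, take $\sigma=1$, $u_1=\nu_1e_2$, $u_2=\nu_2e_2$, $u_3\in\mathbb R^2$ and $u_4=\zeta e_1$. Impose the three scalar equations

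$$z_4-g_4=0,\qquad e_1^\top(p_4+tg_4)=0.$$

By (17), their linear parts are $-(u_1+u_2+u_3+u_4)$ and $-r\zeta$. The implicit function theorem gives a locally unique smooth solution $(u_3,\zeta)=O(\|\nu\|)$ in terms of $\nu=(\nu_1,\nu_2)$.

Reflection in the first axis preserves these equations and sends $\nu$ to $-\nu$. By uniqueness, $e_2^\top p_4$ is an odd continuous function of $\nu$. It therefore vanishes somewhere on the circle $\|\nu\|=\tau$. At such a point, $z_4=g_4=(r^4+\zeta)e_1$ and $p_4=-tg_4$. Hence $B_4e_1=e_1$, and the final state is a rest state.

Write $e_2^\top g_j=r^j\gamma_j$, so that $\gamma_0=\gamma_4=0$. Summing the $(2,2)$ entries of (4) gives

$$\omega=\sum_{j=0}^3\left[\frac{(\gamma_j-r\gamma_{j+1})^2}{t^2}-\gamma_j^2\right]+O(\tau^3)=\frac r{t^2}\sum_{j=0}^3(\gamma_{j+1}-\gamma_j)^2+O(\tau^3).$$

Since $(\gamma_1,\gamma_2)=(\nu_1/r,\nu_2/r^2)$ and $\gamma_3=O(\tau)$, the last sum is of exact order $\tau^2$. ∎

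### 4.2 Turning of the Gradient

**Lemma 4.3.** *For every small $D>0$, there is an undamped $O(D^2)$-accurate trajectory from $(e_1,e_1,\operatorname{diag}(1,1/D))$ that has $O(\log(1/D))$ steps, each multiplying $\|z\|$ by a factor in $[r/2,1]$. In a suitable orthonormal basis, its last state is*

$$z=g=w(1,\gamma)^\top,\qquad H=\operatorname{diag}(1,d),\qquad w,\gamma>0, \tag{18}$$

*where $d\le2D$ and $t/4<d\gamma^2\le t/(2r^2)$.*

*Proof.* Supply $g_1=z_1+D^2e_2$, and exact gradients afterwards. Lemma 4.1 applies with $\|u\|=O(D^2)$. It gives successively

$$z_2=r^2e_1-D^3e_2+O(D^4),\qquad p_2=-tr^2e_1+O(D^4),\qquad z_3=r^3e_1-D^3e_2+O(D^4).$$

Since $y_2=p_2$, we have $H_3p_2=p_2$. State 3 is therefore of the form (18), with first axis along $-p_2$. Here $\gamma=r^{-3}D^3(1+O(D))$, and (6) gives $d=D(1+O(D^2))$.

Now consider an exact step from (18), with $s:=d\gamma^2\le t/4$ and $d\le t/4$. We have

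$$y=p=-tw(1,d\gamma)^\top,\qquad z_+=w\,(r,(1-td)\gamma)^\top,\qquad a=\frac{1+ds}{1+s}>\frac15.$$

In particular, $r\le\|z_+\|/\|z\|\le1$. The new state has the form (18) with first axis along $-p$, and

$$d_+=d\,\frac{1+s}{1+ds},\qquad\gamma_+=\gamma\,\frac{1-d}{r+(1-td)s}.$$

Thus $1\le d_+/d\le1+s$ and $1+t/2\le\gamma_+/\gamma\le1/r$. Consequently $(1+t)s\le s_+\le2s/r^2$.

The successive values of $s$ that do not exceed $t/4$ have sum at most $1/2$. Hence $d\le e^{1/2}D(1+O(D^2))\le2D\le t/4$ throughout. As $s$ starts at order $D^7$, it passes $t/4$ after $O(\log(1/D))$ steps, and we stop there. ∎

### 4.3 Stalling of the Iterates

The following lemma concerns the recursion alone. Accuracy will come from rescaling it.

**Lemma 4.4.** *Let $x_0$ range over a compact subset of $(0,\infty)$. There are $C>0$ and $q\in(0,1)$ such that, for each $x_0$, some infinite trajectory with $g_0=(x_0,1)^\top$ and $B_0=I$ has every $y_j$ parallel to $e_1$ and satisfies $\|p_j\|+\|y_j\|\le Cq^j$.*

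*Proof.* For a state with $g=(x,1)^\top$, put

$$h=e_1^\top He_1,\qquad\xi=\frac{e_1^\top Hg}h,\qquad\delta=\frac{\det H}h,\qquad s=\frac\delta{h\xi^2}.$$

Initially $h=\delta=1$ and $\xi=x_0$, and all the steps below keep $\xi\ne0$. The Gram determinant of $e_1$ and $g$ with respect to $H$ equals $\det H$, so $g^\top Hg=h\xi^2(1+s)$. We can therefore give the ratio $a$ in (2) any prescribed value by choosing

$$y=-ta(1+s)\xi\,e_1. \tag{19}$$

*Undamped steps.* Let $a\ge1/5$ and $a\ne1/t$. The equation $H_+y=p$ reads $H_+e_1=Hg/(a(1+s)\xi)$. It gives $\xi_+=(1-ta)(1+s)\xi$ and, together with (6),

$$h_+=\frac h{a(1+s)},\qquad\delta_+=(1+s)\delta,\qquad s_+=\frac{as}{(1-ta)^2}. \tag{20}$$

Let $\bar a(s)$ be the root of $(1-ta)^2=as$ that exceeds $1/t$. The choice $a=\bar a(s)$ gives $s_+=1$, and $\bar a(s)\to1/t$ as $s\to0$.

*A damped step.* Let $s=1$ and $a=-N<0$, and put $\lambda=4N/(1+N)$. Write $\langle v,w\rangle=v^\top Hw/(h\xi^2)$, $E=\xi e_1$ and $f=g-2E$. Then $\langle g,g\rangle=\langle f,f\rangle=2$ and $\langle g,f\rangle=0$. From (19), (3) and (5),

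$$y=2tNE,\qquad\tilde y=-\tfrac t5(g+\lambda f),\qquad Wg=-\lambda f,\qquad WE=-\tfrac12(1+\lambda)f,$$

$$\frac{v^\top H_+w}{h\xi^2}=\langle Wv,Ww\rangle+\tfrac52\langle g,v\rangle\langle g,w\rangle.$$

In particular $E^\top H_+g>0$. Since $\det H_+=5\det H$, we obtain

$$\frac{h_+}h=\frac{(1+\lambda)^2+5}2,\qquad\frac{\delta_+}\delta=\frac{5h}{h_+},\qquad\frac{\xi_+}\xi=2tN+\frac{E^\top H_+g}{E^\top H_+E}\ge2tN.$$

These three ratios depend only on $N$ and $t$. As $N\to\infty$, the first two tend to $15$ and $1/3$, and $s_+\to0$.

*A periodic sequence of steps.* Fix an integer $\ell\ge1$ such that $\alpha=(15t)^{1/\ell}$ lies in $(1/5,1/t)$. A *round* starts from $s=1$ and consists of one step with $a=-N$, then $\ell$ steps with $a=\alpha$, and then one step with $a=\bar a(s)$. It returns to $s=1$ and multiplies $h$ and $\delta$ by constants $c_h$ and $c_\delta$. By (20), as $N\to\infty$,

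$$c_h\to15\,\alpha^{-\ell}\,t=1,\qquad c_\delta\to1/3.$$

Fix $N$ so large that $c_\delta/c_h<1$ and $c_\delta c_h<1$.

Take one initial step with $a=\bar a(x_0^{-2})$, and then repeat the round forever. After the first step, the values of $s$ and $a$ are periodic. Hence $\delta$, $|\xi|=\sqrt{\delta/(hs)}$ and $h|\xi|=\sqrt{h\delta/s}$ decay geometrically, uniformly in $x_0$. By (19), so does $y$, and therefore $x$ stays bounded. Finally,

$$Hg=\big(h\xi,\ \delta(1+1/s)-xh\xi\big)^\top,$$

so $p$ also decays geometrically. ∎

We now join the three phases.

**Lemma 4.5.** *Let $\sigma_0$ range over a compact subset of $(0,\infty)$. There are $C>0$ and $q\in(0,1)$ with the following property. For every small $\epsilon>0$, some infinite trajectory from $(e_1,e_1,\operatorname{diag}(1,\sigma_0))$ has limits $z_j\to z_\infty$ and $g_j\to g_\infty$, and*

(a) *every state is $C\epsilon$-accurate;*

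(b) *$\frac12\|z_\infty\|\le\|z_j\|\le2$ for all $j$, and $\exp(-C\epsilon^{-4})\le\|z_\infty\|\le\epsilon$;*

(c) *for some $J\le C\epsilon^{-4}$ and all $j\ge J$,*

$$\|z_j-z_\infty\|+\|g_j-g_\infty\|\le C\epsilon\,q^{j-J}\|z_\infty\|.$$

*Proof.* At a rest state with parameters $\rho$ and $\sigma\ge\sigma_0$, take the cycle of Lemma 4.2 with $\tau=\epsilon/\sqrt\sigma$. Transport it by Lemma 3.1 with

$$P=\rho\operatorname{diag}(1,\sigma^{-1/2}),\qquad Q=\rho\operatorname{diag}(1,\sigma^{1/2}).$$

Along the transported cycle, $z_j$ and $g_j$ equal $\rho(r^je_1+O(\epsilon))$. It ends at a rest state whose stiffness has increased by $\sigma\omega=\Theta(\epsilon^2)$. After $\Theta(\epsilon^{-4})$ such cycles, the stiffness lies in $[\epsilon^{-2},2\epsilon^{-2}]$. Each step so far has multiplied $\|z\|$ by $r+O(\epsilon)$.

Next apply Lemma 4.3, rescaled, with $D=1/\sigma\le\epsilon^2$. We reach a state (18) at an index $J=\Theta(\epsilon^{-4})$. The norms $\|z_j\|$ are nonincreasing up to $J$, and $\|z_J\|=\exp(-\Theta(\epsilon^{-4}))$.

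Finally, apply Lemma 4.4 with $x_0=(d\gamma^2)^{-1/2}$, which lies in a fixed compact interval. In the basis of (18), transport this trajectory with

$$Q=w\gamma\operatorname{diag}(\sqrt d,1),\qquad P=w\gamma\operatorname{diag}(\sqrt d,d),$$

and translate it to start at $z_J$. The hypotheses of Lemma 3.1 hold, and $Q(x_0,1)^\top=g_J$. Moreover, $\|P\|=\|Qe_1\|\le\sqrt2\,\epsilon\|z_J\|$. Therefore

$$\|p_j\|+\|y_j\|=O(\epsilon\,q^{j-J}\|z_J\|)\qquad\text{for }j\ge J.$$

Since $g_J=z_J$, summing this estimate proves (a)–(c). ∎

**Remark 4.6.** Repeating the first phase forever gives an $O(\epsilon)$-accurate trajectory with $\|B_k\|\ge c\epsilon^2k$ and $a_k=1+O(\epsilon)$ for all $k$. Neither damping nor (16) is ever triggered on it. The bounded-spectrum hypothesis of [4] can thus fail even for runs covered by Theorem 3.2.

**Remark 4.7.** Removing the damping does not cure the failure. No step before index $J$ is damped. At that index the choice $g_{J+1}=g_J$ is $O(\epsilon)$-accurate, and it leaves the undamped update undefined.

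## 5 Sharpness of the Error Threshold

To treat a general problem, we follow the exact run for a while and then use one inexact gradient to enter a plane that carries the trajectory of Lemma 4.5. The position of this plane is chosen so that the gradient errors tend to zero.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and that $m\ge2$. There is $C>0$ such that, for every sufficiently large $n$, some run with tolerances $\beta_k=C(k+n)^{-1/4}$ has the following properties:*

(a) *the iterates converge to a nonstationary point;*

(b) *$\|\nabla F(z_k)\|\ge e^{-Cn}$ for all $k$;*

(c) *the errors $\|g_k-\nabla F(z_k)\|$ tend to zero geometrically.*

*Proof.* Put $\epsilon=n^{-1/4}$. All implied constants are independent of $n$.

*Step 1: the exact phase.* By Lemma 3.4, there is $K\in[\epsilon^{-2},3\epsilon^{-2}]$ at which the exact run has $\chi_K\le\epsilon$. Follow the exact run up to $K$. Denote its state by $(z,g,B)$ and its next step by $p$, and put $\varrho=\|z\|$. The same lemma gives $\exp(-O(\epsilon^{-2}))\le\varrho\le\epsilon$ and bounds $B$ and $H$. By (7) and $\chi_K\le\epsilon$, each of $g$, $Hg$ and $Bz$ equals $z+O(\epsilon\varrho)$.

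Let $v_0$ be a unit eigenvector of the compression of $B$ to $z^\perp$, with eigenvalue $\sigma_0$. This eigenvalue lies in a fixed compact subset of $(0,\infty)$. Since $z^\top Bv_0=(Bz-z)^\top v_0=O(\epsilon\varrho)$, we have $Bv_0=\sigma_0v_0+O(\epsilon)$. Let $(\hat z_j,\hat g_j,\hat B_j)$ be the trajectory of Lemma 4.5 for $\sigma_0$ and $\epsilon$, and put $\zeta=\|\hat z_\infty\|\le\epsilon$.

*Step 2: entering a plane.* Let $x\in\mathbb R^m$ be a parameter with $\|x\|\le\varrho\zeta$, and put $\bar z=z-x$. Supply $g_+=g+y$, where

$$w=g-B\bar z+\frac{g^\top\bar z}{g^\top Hg}\,g,\qquad y=\frac{w^\top p}{w^\top\bar z}\,w.$$

Then $w=z+O(\epsilon\varrho)$, and both $p$ and $y$ equal $-tz+O(\epsilon\varrho)$. The step is therefore undamped, and (4) gives $B_+=B+O(\epsilon)$.

Substitution in (4) also gives $B_+\bar z=g$. Adding $B_+p=y$, we obtain

$$B_+u=g_+,\qquad\text{where }u=z_+-x.$$

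Both $u$ and $g_+$ equal $rz+O(\epsilon\varrho)$.

Let $v$ be the positive multiple of the orthogonal projection of $v_0$ onto $g_+^\perp$ that satisfies $v^\top B_+v=\sigma_0\,u^\top g_+$. Define

$$P=[\,u\ \ v\,],\qquad Q=[\,g_+\ \ \sigma_0^{-1}B_+v\,],\qquad U=[\,z/\varrho\ \ v_0\,].$$

Since $u^\top B_+v=g_+^\top v=0$, we have $P^\top Q=(u^\top g_+)I$ and $B_+P=Q\operatorname{diag}(1,\sigma_0)$. The matrix $U$ has orthonormal columns. The matrices $P$ and $Q$ depend continuously on $x$, and

$$P=r\varrho\,(U+O(\epsilon)),\qquad Q=r\varrho\,(U+O(\epsilon)). \tag{21}$$

By Lemma 3.1, the trajectory can be continued by

$$z_{K+1+j}=x+P\hat z_j,\qquad g_{K+1+j}=Q\hat g_j,\qquad j\ge0.$$

*Step 3: the choice of $x$.* Let $z_\infty=x+P\hat z_\infty$, so that $\|z_\infty\|=O(\varrho\zeta)$. Consider the continuous map

$$\Phi(x)=x-\nabla F(z_\infty)+Q\hat g_\infty=\big(z_\infty-\nabla F(z_\infty)\big)+\big(Q\hat g_\infty-P\hat z_\infty\big).$$

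By (7), (21) and Lemma 4.5(a), $\Phi(x)=O(\epsilon\varrho\zeta)$. For large $n$, the map $\Phi$ therefore sends the ball $\|x\|\le\varrho\zeta$ into itself. Brouwer's theorem gives a fixed point, and for this $x$,

$$x=O(\epsilon\varrho\zeta)\qquad\text{and}\qquad\nabla F(z_\infty)=Q\hat g_\infty. \tag{22}$$

*Step 4: the errors.* Let $k=K+1+j$. By (7), (21), (22) and Lemma 4.5(a)–(b), each of $z_k$, $g_k$ and $\nabla F(z_k)$ equals

$$r\varrho\,U\hat z_j+O(\epsilon\varrho\|\hat z_j\|).$$

The relative error in (1) is thus $O(\epsilon)$, and

$$\|\nabla F(z_k)\|\ge r\varrho\zeta/4\ge\exp(-O(n)).$$

For $k\le K$, the bound $\|\nabla F(z_k)\|\ge\exp(-O(n))$ follows from Lemma 3.4 and the fact that the exact run never stops. This proves (b). Since $z_k\to z_\infty$, it also proves (a).

For $j\ge J$, (7), (22) and Lemma 4.5(c) give

$$\|g_k-\nabla F(z_k)\|\le\|Q(\hat g_j-\hat g_\infty)\|+\tfrac32\|P(\hat z_j-\hat z_\infty)\|=O(\epsilon\,q^{j-J}\|g_k\|),$$

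which proves (c). Altogether, the relative error at every index $k$ is

$$O\big(n^{-1/4}\min\{1,q^{\,k-K-1-J}\}\big).$$

Since $K+J=O(n)$, this is $O((k+n)^{-1/4})$. ∎

Theorems 3.1 and 5.1 together answer the question posed in the introduction. For a fixed tolerance $\beta_k\equiv\beta$, define the guaranteed accuracy by

$$\mathcal E(\beta)=\sup_{\text{runs}}\ \inf_k\|\nabla F(z_k)\|.$$

**Corollary 5.2.** *Suppose that Assumption 2.1 holds and that $m\ge2$.*

(a) *Let $\beta_k=\beta(k+1)^{-\alpha}$. If $\alpha\ge1/4$ and $\beta$ is small, every run converges linearly to $z^*$. If $0\le\alpha<1/4$, then for every $\beta>0$ some run converges to a nonstationary point.*

(b) *There are $c,C>0$ such that, for all small $\beta>0$,*

$$\exp(-C\beta^{-4})\le\mathcal E(\beta)\le\exp(-c\beta^{-4}).$$

*Proof.* The first claim in (a) follows from Theorem 3.1. The second follows from Theorem 5.1 with $n$ large, because $(k+n)^{-1/4}\le n^{\alpha-1/4}(k+1)^{-\alpha}$. For (b), use Theorem 3.1 with $n=\lfloor(c/\beta)^4\rfloor-1$ and Theorem 5.1 with $n=\lceil(C/\beta)^4\rceil$, and rename the constants. ∎

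**Remark 5.3.** By Corollary 5.2(b), the largest fixed tolerance that guarantees reaching $\|\nabla F(z_k)\|\le\varepsilon$ has exact order $(\log(1/\varepsilon))^{-1/4}$ as $\varepsilon\to0$. The errors in Theorem 5.1 are both relatively small and summable, so they meet the two kinds of error condition used in [4]. There is no conflict with the convergence theorems of that paper, because the directions of the failing run violate its uniform descent conditions.

## 6 Final Remarks and Future Research

For damped BFGS with a constant step size in $(0,1)$, the relative gradient error that can be tolerated at iteration $k$ is of order $k^{-1/4}$. Under a fixed tolerance $\beta$, the Hessian approximation can grow by order $\beta^2$ per iteration while every curvature pair appears reliable. Once it reaches order $\beta^{-2}$, the method can be stalled permanently. Convergence is recovered either by slowly tightening the tolerance or by adding the safeguard (16).

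These results have some limitations. They concern worst-case errors, and we do not claim that a particular state or adjoint solver produces the sequences constructed here. For small $\beta$ the failure appears only at extremely high accuracy, which is consistent with the good performance reported in [4]. The explicit constants have not been optimized, and implementations that reset the matrix are not covered.

A natural next question concerns the unit step. Theorem 3.2 includes $t=1$, but our construction does not, since the drift in Lemma 4.2 carries the factor $1-t$. The threshold for the unsafeguarded unit-step method may therefore be different. The thresholds under line searches and under independent random errors also remain to be determined.
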